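# Vectors of Dirichlet processes with calibrated Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogeneity of several samples can be assessed through the Bayes factor between a single Dirichlet process mixture and mixtures directed by dependent Dirichlet processes with the same marginal law. We determine when this Bayes factor is also a valid frequentist test, within the class of normalized self-decomposable gamma vectors. For a fixed number of groups, each holding at least a fixed fraction of the data, there is a dichotomy. If the vector is driven by a copula with lower tail dependence, the null expectation of the Bayes factor is bounded uniformly over kernels, base measures, sample sizes and exchangeable laws of the data. Otherwise, already for a normal location mixture, every threshold has worst-case type I error equal to one. Explicit bounds are obtained for two samples of arbitrary sizes under gamma scores with shape above one, and for regression on i.i.d. covariates under scores with bounded ratios. Under two support conditions, a calibrated Bayes factor grows under the alternative at the best exponential rate compatible with calibration.

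**Keywords and phrases:** Bayes factor, Bayesian nonparametrics, completely random measure, Dirichlet process, e-value, partial exchangeability, partition probability function.

## 1. Introduction

Mixtures directed by a Dirichlet process, introduced in [16], are the standard Bayesian model for an unknown density. For data collected under $n\ge2$ experimental conditions, one assigns a random probability measure $\tilde p_j$ on a Polish space $\mathbb X$ to each condition and assumes

$$Y_i\mid \tilde p_1,\dots,\tilde p_n\ \overset{\rm ind}{\sim}\ \int_{\mathbb X}k(\,\cdot\mid x)\,\tilde p_{z_i}(\mathrm dx),\qquad i=1,\dots,N. \tag{1}$$

Here $k$ is a family of densities and $z_i\in\{1,\dots,n\}$ is the group of the $i$th observation. Group $j$ has size $q_j\ge1$.

Following MacEachern [19], much work has gone into joint laws under which each $\tilde p_j$ is a Dirichlet process with a given base measure $cP_0$. Leisen, Lijoi and Spanò [14] obtained one by normalizing a vector of gamma completely random measures (CRMs). They computed its Laplace exponent and, for two groups, its partition probability function. Related vectors appear in [8, 15].

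### 1.1. Testing for exchangeability

The motivating example in [14] is the comparison of two therapies, where the first question is whether the groups differ at all. Let $m_1$ be the marginal density of the data under a vector of Dirichlet processes. Let $m_0$ be the marginal density when $\tilde p_1=\dots=\tilde p_n$ is a single Dirichlet process with the same base measure. The Bayesian answer is

$$\mathrm{BF}=m_1(Y)/m_0(Y).$$

Tests of this kind have been built from independent Dirichlet process mixtures [5], joint mixtures for responses and labels [3], nested and hierarchical priors [2, 6], finite mixtures [17] and Pólya trees [11, 18]. The guarantees in these papers are asymptotic. They do not bound how often a sample of a given size produces a large Bayes factor when the groups are identical.

For a simple null hypothesis, $\mathbb E[\mathrm{BF}]\le1$ and Markov's inequality settles the matter. For a composite null this usually fails [10], with an exception for group models endowed with right Haar priors [20]. A nonnegative statistic with mean at most one under every null law is called an *e-value*. Any nonnegative statistic becomes an e-value for exchangeability when divided by its average over relabellings; see, e.g., [13]. That requires recomputing it over relabellings, and the result is no longer the Bayes factor of the stated models. We are not aware of a distribution-free bound for the Bayes factor itself in a Dirichlet process mixture model.

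### 1.2. Main results and outline of the paper

We show that the existence of such a bound is decided by the dependence structure of the vector. A self-decomposable gamma vector is described by a measure $Q$ on $[0,\infty)^n\setminus\{0\}$ with unit exponential margins. The class contains the independent, additive and Leisen–Lijoi–Spanò vectors, and one vector for every $n$-dimensional copula. The decisive condition is

$$Q\big(\max\nolimits_j\xi_j>s\big)\le e^{-\delta s}\qquad\text{for some }\delta>0\text{ and all }s>0. \tag{T}$$

Suppose each group holds at least a fixed fraction of the data. Theorem 1 states that under (T)

$$\mathbb E[\mathrm{BF}]\le C,\qquad\text{and hence}\qquad \mathbb P[\mathrm{BF}\ge t]\le C/t, \tag{2}$$

for all sample sizes, kernels, base measures and exchangeable laws of the data. The model need not be correctly specified. Thus $\mathrm{BF}/C$ is an e-value, and can be used to control the false discovery rate over dependent tests [24]. If (T) fails, no threshold controls the type I error at any level below one.

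The vector of [14] narrowly fails: its worst-case null expectation has order $N^{c(1-1/n)}$. For independent Dirichlet processes the order is exponential. In the gamma-score family of Griffin and Leisen [8], where shape $\phi=1$ gives the vector of [14], (2) holds exactly when $\phi>1$.

Two explicit bounds need no balance between groups.

- For two samples and gamma scores with $\phi>1$, one can take $C=\{(2\phi-1)/(\phi-1)\}^{c+1}$ (Theorem 2).
- For i.i.d. covariates in any space, and scores varying over that space by a factor of at most $\kappa$, one can take $C=\kappa^{c+\kappa}$ in the test of independence (Theorem 3).

Under (T) and support conditions on $Q$ and the true densities, $N^{-1}\log\mathrm{BF}$ converges to the Jensen–Shannon divergence, which no e-value can exceed (Theorem 4). All results concern sample sizes fixed in advance.

The proofs compare the partition probability function, averaged over labels, with the Ewens formula. The comparison was suggested by the decomposition in [14] of their vector into one component of infinite activity and compound Poisson components.

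Section 2 introduces the vectors and Section 3 states the characterization. Section 4 contains the upper bounds, and Section 5 the lower bounds and the proof of Theorem 1. Section 6 proves Theorems 2–4.

## 2. Self-decomposable gamma vectors

Let $(\tilde\mu_1,\dots,\tilde\mu_n)$ be a CRM vector with Lévy intensity $c\,\nu(\mathrm ds)P_0(\mathrm dx)$, where $c>0$ and $P_0$ is a probability measure. Its Laplace exponent is

$$\psi(u)=\int(1-e^{-\langle u,s\rangle})\,\nu(\mathrm ds),\qquad u\in[0,\infty)^n.$$

We call it a *gamma vector* if $\psi$ reduces to $\log(1+u_j)$ on the $j$th axis, for each $j$. Then every $\tilde p_j=\tilde\mu_j/\tilde\mu_j(\mathbb X)$ is a Dirichlet process with base measure $cP_0$.

The vector is *self-decomposable* if

$$\nu(A)=\int_0^1Q(\{\xi:t\xi\in A\})\,\frac{\mathrm dt}{t} \tag{3}$$

for a measure $Q$ on $[0,\infty)^n\setminus\{0\}$. This agrees with the usual notion [22, Section 17]. The margins are gamma if and only if $Q(\xi_j>s)=e^{-s}$ for all $j$ and $s>0$, so the total mass $|Q|$ lies in $[1,n]$.

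If $|Q|=1$, then $Q$ is a copula with exponential margins, and

$$\tilde\mu_j=\sum_{i\ge1}J_i\,\xi_{ij}\,\delta_{X_i}. \tag{4}$$

Here the $J_i$ are Poisson points with intensity $c\,\mathrm dt/t$ on $(0,1)$, the *scores* $\xi_i$ are i.i.d. from $Q$, and the $X_i$ are i.i.d. from $P_0$. Each coordinate of (4) is Bondesson's series [4].

Write $M=\max_j\xi_j$ and $|\xi|=\sum_j\xi_j$. Condition (T) forces $\delta\le1$ and is equivalent to

$$|Q|=1\qquad\text{and}\qquad\liminf_{s\downarrow0}\ Q(M\le s)/s>0. \tag{5}$$

Indeed, (T) clearly implies (5). Conversely, $-s^{-1}\log Q(M>s)$ is at least $Q(M\le s)/s$, which under (5) is bounded below on bounded intervals. It is also at least $1-s^{-1}\log n$. The second part of (5) says that the copula has lower tail dependence.

**Example 1.** For independent exponential scores, $\nu$ has density $\int_1^\infty x^{n-1}e^{-x|s|}\mathrm dx$. As noted in [8], this is the intensity of [14]. Here (T) fails. It holds after mixing $Q$, with any positive weight, with the law under which $\xi_1=\dots=\xi_n$. □

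**Example 2.** The additive vector of [15] is the sum of a common gamma CRM of mass $(1-\varepsilon)c$ and independent ones of mass $\varepsilon c$. It satisfies (3) with $|Q|=1+(n-1)\varepsilon$. Independence corresponds to $\varepsilon=1$. □

**Example 3.** In the gamma-score vector of [8], the $J_i$ have intensity $c\,t^{-1}(1-t)^{\phi-1}\mathrm dt$ and the scores are independent Gamma$(\phi)$ variables $\gamma_j$. The image of $\nu$ under $s\mapsto|s|$ is $h(s)\,\mathrm ds/s$, where

$$h(s)=\mathbb E\big[(1-s/|\gamma|)^{\phi-1};\,|\gamma|>s\big]=\frac{e^{-s}}{\Gamma(n\phi)}\int_0^\infty t^{\phi-1}(t+s)^{(n-1)\phi}e^{-t}\,\mathrm dt .$$

One has $h(0)=1$. The right derivative at zero is $(1-\phi)/(n\phi-1)$ if $n\phi>1$, and $+\infty$ otherwise.

For $\phi>1$, (3) holds with $\xi=V\gamma$, where $V\sim\mathrm{Beta}(1,\phi-1)$ is independent of $\gamma$. The last integrand is then log-concave in $(s,t)$. Marginals of log-concave functions are log-concave [21], so

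$$Q(|\xi|>s)=h(s)\le e^{-\delta s},\qquad \delta=\frac{\phi-1}{n\phi-1}. \tag{6}$$

Hence (T) holds. □

## 3. Bayes factors and random partitions

In (1), each observation selects an atom, and the selections partition $\{1,\dots,N\}$. Let $\pi$ be a partition with $K$ blocks $B$. Under the null hypothesis its probability is given by the Ewens formula

$$\Pi_0(\pi)=\frac{b_N\,c^K}{\Gamma(N)}\prod_B\Gamma(|B|),\qquad b_N=\frac{\Gamma(N)\Gamma(c)}{\Gamma(N+c)}\asymp N^{-c}. \tag{7}$$

For a gamma vector, apply $T^{-q}=\Gamma(q)^{-1}\int_0^\infty u^{q-1}e^{-uT}\mathrm du$ to each total mass and use the Poisson moment formula, as in [12, 14]. This gives

$$\Pi_1(\pi\mid z)=\frac{c^K}{\prod_j\Gamma(q_j)}\int_{(0,\infty)^n}e^{-c\psi(u)}\prod_B\tau_B(u)\prod_j\frac{\mathrm du_j}{u_j}, \tag{8}$$

where $\tau_B(u)=\int\prod_{i\in B}(u_{z_i}s_{z_i})\,e^{-\langle u,s\rangle}\nu(\mathrm ds)$. Under (3), the substitution $x=t\langle u,\xi\rangle$ yields

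$$\tau_B(u)=\Gamma(|B|)\int\Big(\prod_{i\in B}\omega_{z_i}\Big)\,\mathbb P\big[G_B\le\langle u,\xi\rangle\big]\,Q(\mathrm d\xi),\qquad \omega_j=\frac{u_j\xi_j}{\langle u,\xi\rangle}, \tag{9}$$

with $G_B\sim\mathrm{Gamma}(|B|)$.

The likelihood of a partition is the same under both hypotheses:

$$\ell(\pi;y)=\prod_B\int\prod_{i\in B}k(y_i\mid x)\,P_0(\mathrm dx).$$

Thus $m_0=\sum_\pi\Pi_0\ell$ and $m_1=\sum_\pi\Pi_1\ell$. We set $\mathrm{BF}=0$ if $m_0$ is zero or infinite. Let $\mathcal L$ be the set of the $N!/\prod_jq_j!$ labellings with group sizes $q$, and put

$$R(\pi)=\frac1{|\mathcal L|}\sum_{z\in\mathcal L}\frac{\Pi_1(\pi\mid z)}{\Pi_0(\pi)}.$$

**Lemma 1.** *If $(Y_1,\dots,Y_N)$ is exchangeable, then $\mathbb E[\mathrm{BF}]\le\max_\pi R(\pi)$.*

*Proof.* The Bayes factor is invariant under simultaneous permutations of $y$ and $z$. Its expectation is therefore unchanged by averaging over $z\in\mathcal L$. When $0<m_0(y)<\infty$, that average is $\sum_\pi R(\pi)\Pi_0(\pi)\ell(\pi;y)/m_0(y)$, a convex combination of the $R(\pi)$. □

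The lemma is unchanged if $\ell$ is integrated over a bandwidth, or over parameters of $P_0$, having the same prior under both hypotheses.

Call the group sizes *$\beta$-balanced* if $q_j\ge\beta N$ for all $j$. Our goal is the following characterization.

**Theorem 1.** *For a self-decomposable gamma vector, the following are equivalent.*

*(i) Condition (T) holds.*

*(ii) For every $\beta\in(0,1/n]$ there is $C<\infty$ such that $\mathbb E[\mathrm{BF}]\le C$ for all $k$ and $P_0$, all $\beta$-balanced group sizes and all exchangeable laws of the data.*

*(iii) Let $k(\cdot\mid x)$ be the $\mathrm N(x,1)$ density and $P_0$ the standard Cauchy law. For every $\beta\in(0,1/n]$ there is $t<\infty$ such that $\sup\mathbb P[\mathrm{BF}>t]<1$. The supremum is over $\beta$-balanced sizes and i.i.d. data from compactly supported densities.*

*The constant in (ii) can be chosen to depend only on $n,c,\beta$ and $\delta$.*

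We call a gamma vector *calibrated* if it satisfies (ii). Below, $C$ denotes a constant that may change from line to line but never depends on $N$ or $\pi$.

## 4. The averaged partition probability function

In this section $|Q|=1$. Fix $\pi$, and attach to its blocks independent variables $\xi_B\sim Q$ and $G_B\sim\mathrm{Gamma}(|B|)$. For $v\in\mathbb R^{n-1}$, with $v_n=0$, put

$$\omega_{Bj}(v)=\frac{e^{v_j}\xi_{Bj}}{\sum_le^{v_l}\xi_{Bl}}.$$

Given the scores, let $P_v$ be the law of independent labels such that each $i\in B$ receives label $j$ with probability $\omega_{Bj}(v)$. Define

$$I=\frac{\prod_jq_j}{N}\int_{\mathbb R^{n-1}}P_v(\mathcal L)\,\mathrm dv,\qquad \rho=\max_B\frac{G_B}{\max_j\xi_{Bj}},\qquad\Lambda(\rho)=\int_\rho^\infty(1+r)^{-c}\,\frac{\mathrm dr}r .$$

**Lemma 2.** $R(\pi)\le\mathbb E[\Lambda(\rho)I]/b_N$.

*Proof.* In (8) use the coordinates $r=\sum_ju_j$ and $v_j=\log(u_j/u_n)$, for which $\prod_j\mathrm du_j/u_j=\mathrm dv\,\mathrm dr/r$. The point $u$ is a convex combination of the points at distance $r$ along the axes. Since $\psi$ is concave, $\psi(u)\ge\log(1+r)$. Moreover, if $G_B\le\langle u,\xi_B\rangle$ for all $B$, then $r\ge\rho$. By (9),

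$$\Pi_1(\pi\mid z)\le\frac{c^K\prod_B\Gamma(|B|)}{\prod_j\Gamma(q_j)}\ \mathbb E\Big[\Lambda(\rho)\int P_v(z)\,\mathrm dv\Big].$$

Average over $\mathcal L$ and divide by (7). □

We bound the two factors separately. Tail dependence enters only through the first.

**Lemma 3.** *Let $m\ge1$. Under (T), $\mathbb E\Lambda(\rho)\le\delta^{-c}b_N$ and $\|\Lambda(\rho)\|_m\le C_mN^{-c}$. For independent scores, $\|\Lambda(\rho)\|_m\le C_mN^{-c/n}$.*

*Proof.* Under (T),

$$\mathbb P[\rho\le r]\le\prod_B\mathbb E\,e^{-\delta G_B/r}=\Big(\frac r{r+\delta}\Big)^N. \tag{10}$$

Now $\mathbb E\Lambda(\rho)=\int_0^\infty(1+r)^{-c}\,\mathbb P[\rho\le r]\,\mathrm dr/r$. Substituting $r=\delta x$ and using $1+\delta x\ge\delta(1+x)$ gives the first claim.

For the moments, note that $\Lambda(\rho)\le C(1+\rho)^{-c}\{1+\log^+(1/\rho)\}$. The last factor has bounded moments of every order, because $\mathbb P[\rho\le r]\le r\,\mathbb EM\le nr$. By (10), $\delta/(\delta+\rho)$ is stochastically smaller than a Beta$(1,N)$ variable, whose moment of order $s>0$ is $O(N^{-s})$. The Cauchy–Schwarz inequality gives the second claim.

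For independent scores, $M$ is distributed as a sum of independent exponentials with rates $1,\dots,n$. Its survival function is log-concave, hence submultiplicative. Writing $G_B$ as a sum of $|B|$ exponentials gives

$$\mathbb P[\rho\le r]\le(1-\mathbb Ee^{-rM})^N\le\{1-(1+r)^{-n}\}^N .$$

Thus $(1+\rho)^{-n}$ is stochastically smaller than Beta$(1,N)$, and the last claim follows in the same way. □

To study $I$, we rescale the scores so that the expected group sizes are the observed ones. This is Sinkhorn's scaling [23]. Expansion around such a point is familiar from the enumeration of contingency tables [1]. Set

$$\Phi(v)=\sum_B|B|\log\sum_je^{v_j}\xi_{Bj}-\langle q,v\rangle.$$

Up to an additive constant, $\Phi(v)\ge\sum_jq_j(\max_lv_l-v_j)$, so $\Phi$ has a minimizer $v^*$. Write $\omega^*_{Bj}=\omega_{Bj}(v^*)$. Then $\sum_B|B|\omega^*_{Bj}=q_j$. Put

$$a_{jl}=\sum_B|B|\,\omega^*_{Bj}\omega^*_{Bl}.$$

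**Lemma 4.** *For every spanning tree $\mathcal T$ on $\{1,\dots,n\}$, one has $I\le C\prod_{\{j,l\}\in\mathcal T}(N/a_{jl})$, where $C$ depends only on $n$.*

*Proof.* For $z\in\mathcal L$, the probability $P_v(z)$ depends on $v$ only through the factor $e^{-\Phi(v)}$. Hence

$$\int P_v(\mathcal L)\,\mathrm dv=P_{v^*}(\mathcal L)\int e^{-\{\Phi(v^*+x)-\Phi(v^*)\}}\,\mathrm dx . \tag{11}$$

For a probability vector $\omega$,

$$\Big|\sum_j\omega_je^{\mathrm it_j}\Big|^2=1-2\sum_{j<l}\omega_j\omega_l\{1-\cos(t_j-t_l)\}.$$

Under $P_{v^*}$, the characteristic function of the label counts therefore has modulus at most

$$\exp\Big[-\sum_{\{j,l\}\in\mathcal T}a_{jl}\{1-\cos(t_j-t_l)\}\Big]. \tag{12}$$

With $t_n=0$, the differences along the edges of $\mathcal T$ are a unimodular change of coordinates. Fourier inversion gives $P_{v^*}(\mathcal L)\le C\prod_{\mathcal T}\min(1,a_{jl}^{-1/2})$.

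Next, $\Phi(v^*+x)-\Phi(v^*)=\sum_B|B|\Delta(\omega^*_B,x)$, where $\Delta(\omega,x)=\log\sum_j\omega_je^{x_j}-\langle\omega,x\rangle$. Fix $j\ne l$ and let $p=\omega_j/(\omega_j+\omega_l)$. By concavity of the logarithm,

$$\Delta(\omega,x)\ge(\omega_j+\omega_l)\,f(x_j-x_l),\qquad f(t)=\log(pe^t+1-p)-pt .$$

We have $f(0)=f'(0)=0$ and $f''(t)\ge p(1-p)e^{-|t|}$. Therefore $\Delta(\omega,x)\ge\omega_j\omega_l\,g(x_j-x_l)$, where $g(t)=|t|-1+e^{-|t|}\ge\min(t^2,|t|)/3$. Averaging over the edges gives

$$\Phi(v^*+x)-\Phi(v^*)\ge\frac1{n-1}\sum_{\{j,l\}\in\mathcal T}a_{jl}\,g(x_j-x_l). \tag{13}$$

So the last integral in (11) is at most $C\prod_{\mathcal T}(a_{jl}^{-1/2}+a_{jl}^{-1})$. To conclude, use $\min(1,a^{-1/2})(a^{-1/2}+a^{-1})\le2/a$ and $\prod_jq_j\le N^n$. □

The $a_{jl}$ can be small when a few large blocks have very unequal scores. Exponential margins guarantee moments of score ratios only below order one, so the tree has to be chosen according to the scores.

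**Lemma 5.** *For $\beta$-balanced sizes, $\|I\|_{1+1/(2n)}\le C$, where $C$ depends only on $n$ and $\beta$.*

*Proof.* Put $w_B=|B|/N$ and $\kappa_B=\max_j\xi_{Bj}/\min_j\xi_{Bj}$. An exponential variable has moments of every order greater than $-1$. By Hölder's inequality, for each $s\in(0,1)$ the moment $\mathbb E\kappa_B^s$ is bounded in terms of $n$ and $s$.

Set $L=12n^2$. For $t\ge1$, consider the blocks with $\kappa_B>t$ and discard the $L-1$ heaviest, or all of them if there are fewer. Let $\kappa_*$ be the least $t$ for which the remaining ones have total weight at most $\beta/2$. If $\kappa_*>t$, choosing blocks one at a time shows that

$$\sum_{B_1,\dots,B_L\ \rm distinct}\ \prod_{i=1}^Lw_{B_i}\mathbb 1(\kappa_{B_i}>t)\ge(\beta/2)^L .$$

Independence and Markov's inequality give

$$\mathbb P[\kappa_*>t]\le\big(2\,\mathbb P[\kappa_B>t]/\beta\big)^L\le Ct^{-L/2}. \tag{14}$$

Apart from blocks of total weight at most $\beta/2$, the blocks fall into at most $L$ classes. One is the *ordinary* class $\{B:\kappa_B\le\kappa_*\}$, and each of the others is a single block. Since $\sum_Bw_B\omega^*_{Bj}\ge\beta$, we can assign each group $j$ to a class $\mathcal C_j$ such that

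$$\sum_{B\in\mathcal C_j}w_B\,\omega^*_{Bj}\ge\eta:=\beta/(2L).$$

Let $t_j=\kappa_*$ if $\mathcal C_j$ is ordinary, and $t_j=\kappa_B$ if it is the single block $B$.

For $B\in\mathcal C_j$ we have $\omega^*_{Bl}\ge\omega^*_{Bj}\,e^{v^*_l-v^*_j}/t_j$. The Cauchy–Schwarz inequality then gives $a_{jl}/N\ge\eta^2e^{v_l^*-v_j^*}/t_j$. Multiplying by the same bound with $j$ and $l$ exchanged eliminates $v^*$:

$$N/a_{jl}\le\eta^{-2}\sqrt{t_jt_l}. \tag{15}$$

If $j$ and $l$ are assigned to the same single block, we have the better bound $N/a_{jl}\le\eta^{-2}$.

We now build the tree. For each single-block class in use, choose one of its groups as representative and join its other groups to that one. Every group assigned to the ordinary class is also a representative. Let the $m\le n$ representatives have values $t_{(1)}\le\dots\le t_{(m)}$, and join them in a star centred at the first. Since

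$$\prod_{i=2}^m\sqrt{t_{(1)}t_{(i)}}\le\prod_{i=1}^mt_{(i)}^{1-1/m},$$

Lemma 4 and (15) yield

$$I\le C\,\kappa_*^{\,n}\prod_{B:\,w_B\ge\eta}\kappa_B^{1-1/n}.$$

The product runs over a deterministic set of at most $1/\eta$ blocks. Its moment of order $1+1/n$ is bounded, by independence and because $(1-1/n)(1+1/n)<1$. By (14), $\kappa_*$ has a bounded moment of order $(2n+1)(n+1)<L/2$. Hölder's inequality completes the proof. □

## 5. The Laplace exponent and samples without ties

The lower bounds come from the partition $\pi_0$ into singletons. For any gamma vector, put $D(q)=\Pi_1(\pi_0\mid z)/\Pi_0(\pi_0)$ and $\psi_j(u)=u_j\,\partial\psi(u)/\partial u_j$.

**Lemma 6.** *Take the kernel and base measure of Theorem 1(iii), and fix $q$. If the data are i.i.d. uniform on $[0,A]$, then $\mathrm{BF}\to D(q)$ in probability as $A\to\infty$.*

*Proof.* With probability tending to one, all observations are at least $\sqrt A$ apart. A block with two or more elements then contributes a factor of at most $e^{-A/4}$ to $\ell$. A singleton contributes a factor between $1/\{C(1+A^2)\}$ and $1$. Hence $\ell(\pi;Y)/\ell(\pi_0;Y)\to0$ for each of the finitely many $\pi\ne\pi_0$. □

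**Lemma 7.** *Each of the following holds for a suitable probability vector $\theta$ with positive entries, along group sizes $q_j=N\theta_j+O(1)$.*

*(a) For any gamma vector such that $\sum_j\psi_j(u^\circ)>1$ at some $u^\circ\in(0,\infty)^n$, $D(q)$ grows at least exponentially in $N$.*

*(b) Under (3) with $|Q|=1$, for all large $N$ one has $D(q)\ge(N/r)^c/C$ whenever $r\ge1$ and $\mathbb Ee^{-rM}\le1/N$.*

*Proof.* By (7), (8) and Stirling's formula,

$$D(q)\asymp N^{c+(n-1)/2}\int e^{-c\psi(u)}\prod_j\Big(\frac{\psi_j(u)}{\theta_j}\Big)^{q_j}\frac{\mathrm du_j}{u_j}. \tag{16}$$

For (a), take $\theta_j$ proportional to $\psi_j(u^\circ)$. On a neighbourhood of $u^\circ$, all the ratios $\psi_j/\theta_j$ exceed a constant greater than one.

For (b), take $\theta_j=\mathbb E[\xi_j/|\xi|]$. Restrict (16) to $\|v\|\le N^{-1/2}$ and $u_n\in[3r,6r]$, where $v_j=\log(u_j/u_n)$. This region has measure of order $N^{-(n-1)/2}$, and on it $\langle u,\xi\rangle\ge rM$. By (9), $\psi_j(u)=\mathbb E[\omega_j(1-e^{-\langle u,\xi\rangle})]$. Hence

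$$\psi_j(u)=\theta_j+O(N^{-1/2}),\qquad\sum_j\psi_j(u)\ge1-1/N .$$

A second-order expansion of the logarithm gives $\sum_jq_j\log(\psi_j/\theta_j)\ge-C$. Finally,

$$\psi(u)\le\int_0^1\min(1,t|u|)\,\frac{\mathrm dt}t=1+\log|u|\qquad\text{for }|u|\ge1, \tag{17}$$

so $e^{-c\psi(u)}\ge r^{-c}/C$ on the region. □

*Proof of Theorem 1.* Under (i), Lemmas 2, 3 and 5 and Hölder's inequality give $R(\pi)\le CN^{-c}/b_N\le C$ for every $\pi$. Lemma 1 gives (ii). Markov's inequality shows that (ii) implies (iii).

Suppose (i) fails. By Lemma 6, to disprove (iii) it suffices to show that $D(q)$ is unbounded along sizes that are $\beta$-balanced for some $\beta>0$.

If $|Q|>1$, then $\sum_j\psi_j(u)=\int(1-e^{-\langle u,\xi\rangle})Q(\mathrm d\xi)$ exceeds one for large $u$, and Lemma 7(a) applies.

If $|Q|=1$, then by (5) there are $s_i\downarrow0$ with $\varepsilon_i=Q(M\le s_i)/s_i\to0$. Choose $x_i\to\infty$ with $x_i\varepsilon_i\to0$, and put $r_i=x_i/s_i$. Since $Q(M\le s)\le s$ for all $s$, splitting the next integral at $s_i$ gives

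$$r_i\,\mathbb Ee^{-r_iM}=r_i^2\int_0^\infty e^{-r_is}Q(M\le s)\,\mathrm ds\le x_i\varepsilon_i+(1+x_i)e^{-x_i}\to0 .$$

With $N_i=\lfloor1/\mathbb Ee^{-r_iM}\rfloor$ we get $N_i/r_i\to\infty$, and Lemma 7(b) applies. □

Lemma 7(a) does not require self-decomposability. It lets us also settle some familiar vectors without checking (3).

**Corollary 1.** *(a) For the vector of [14] with equal group sizes, the supremum of $\mathbb E[\mathrm{BF}]$ over kernels, base measures and exchangeable laws has exact order $N^{c(1-1/n)}$.*

*(b) The gamma-score vector is calibrated if and only if $\phi>1$.*

*(c) The supremum in (a) grows at least exponentially for gamma scores with $\phi<1$, for additive vectors with $\varepsilon>0$, and for the bivariate gamma vector with a Lévy–Clayton copula.*

*Proof.* The upper bound in (a) follows from Lemmas 1, 2, 3 and 5. For the lower bound, $\mathbb Ee^{-rM}\le n!\,r^{-n}$, so Lemmas 6 and 7(b) apply with $r=(n!N)^{1/n}$ and $\theta_j=1/n$.

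The vectors in (c) are symmetric. By Lemmas 6 and 7(a), it suffices to find $\lambda$ with $\lambda\frac{\mathrm d}{\mathrm d\lambda}\psi(\lambda,\dots,\lambda)>1$.

- For gamma scores, this quantity is $\lambda\int_0^\infty e^{-\lambda s}h(s)\,\mathrm ds$. If $\phi<1$, it exceeds one for large $\lambda$, because $h\ge0$, $h(0)=1$ and $h'(0+)>0$.
- For additive vectors, it tends to $|Q|>1$.
- For the Lévy copula $(x^{-\alpha}+y^{-\alpha})^{-1/\alpha}$, one has $\nu(\max_js_j>s)\sim(2-2^{-1/\alpha})\log(1/s)$ as $s\downarrow0$. Hence $\liminf_{\lambda\to\infty}\psi(\lambda,\lambda)/\log\lambda>1$.

Part (b) follows from (a), (c), Example 3 and Theorem 1. □

## 6. Investigating the calibrated vectors

The constant in Theorem 1 is not explicit and depends on the balance of the design. We remove both limitations in two settings, and then examine the behaviour under the alternative.

### 6.1. Two samples of arbitrary sizes

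**Theorem 2.** *For $n=2$ and gamma scores with $\phi>1$,*

$$\mathbb E[\mathrm{BF}]\le\Big(\frac{2\phi-1}{\phi-1}\Big)^{c+1}$$

*for all $q_1,q_2\ge1$, all $k$ and $P_0$, and all exchangeable laws of the data.*

*Proof.* Fix the scores. For $i\in B$ let $r_i=\xi_{B1}/\xi_{B2}$. Put $A=\sum_ir_i$, $A'=\sum_i1/r_i$ and $W=\int P_v(\mathcal L)\,\mathrm dv$.

Let $S$ count the labels equal to 1. The functions $P_v(S\ge q_1)$ and $P_v(S\ge q_1+1)$ increase from 0 to 1. Their derivatives in $v$ are the $P_v$-expectations of $U\mathbb 1_{\mathcal L}$ and $U'\mathbb 1_{\mathcal L}$ respectively, where

$$U=\sum_{i:z_i=1}\frac1{1+e^vr_i},\qquad U'=\sum_{i:z_i=2}\frac1{1+e^{-v}/r_i}.$$

Thus $U$ and $U'$ both have mean $1/W$ under the probability measure $P_v(z)\mathbb 1_{\mathcal L}(z)\,\mathrm dv/W$.

Set $x=(1+e^vA/q_1)^{-1}$ and $\zeta=AA'/(q_1q_2)\ge1$. Jensen's inequality gives $U\ge q_1x$ and $U'\ge q_2f(x)$, where $f(x)=(1-x)/\{1+(\zeta-1)x\}$ is convex and decreasing on $[0,1]$.

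If $q_1W>1$, taking means gives $1/(q_2W)\ge f(1/(q_1W))$, that is, $(q_1W-1)(q_2W-1)\le\zeta$. Since $I=q_1q_2W/N$, this implies $I^2-I\le AA'/N^2$. If $q_1W\le1$, then $I\le1$. In both cases

$$I\le1+\sqrt{AA'}/N .$$

Now $\mathbb Er_i=\mathbb E[1/r_i]=\phi/(\phi-1)$, so $\mathbb EI\le1/\delta$ with $\delta$ as in (6).

Finally, $\rho\ge\rho':=\max_BG_B/|\xi_B|$. A sum of independent gamma variables with a common scale is independent of their ratio, so $\rho'$ is independent of $I$. By (6), $\rho'$ satisfies (10), whence $\mathbb E\Lambda(\rho')\le\delta^{-c}b_N$. Lemmas 1 and 2 give $\mathbb E[\mathrm{BF}]\le\delta^{-c-1}$. □

For instance, $\phi=2$ and $c=1$ give $\mathbb P[\mathrm{BF}\ge t]\le9/t$.

### 6.2. Arbitrary covariates

Let $\mathcal Z$ be a measurable space and $\{\xi(z):z\in\mathcal Z\}$ a measurable process with unit exponential margins such that

$$\sup_z\xi(z)\le\kappa\inf_z\xi(z) \tag{18}$$

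for a constant $\kappa>1$. Using i.i.d. copies of $\xi$ as scores in (4) defines dependent Dirichlet processes $\tilde p_z$, in the manner of [9]. Then (1) is a density regression model, and $\mathrm{BF}$ tests for an effect of the covariate.

Any measurable process with uniform margins yields such scores. Select one of the intervals $[\kappa^m,\kappa^{m+1})$, $m\in\mathbb Z$, with its exponential probability. Then apply to the process the quantile function of the exponential law conditioned on that interval.

**Theorem 3.** *Assume (18). Let the covariates $Z_1,\dots,Z_N$ be i.i.d. from any law, and independent of responses having any joint law. Then $\mathbb E[\mathrm{BF}]\le\kappa^{c+\kappa}$ for all $N$, $k$ and $P_0$.*

*Proof.* First take $n$ fixed covariate values, not necessarily distinct, as groups of equal size, and let $N\to\infty$. Since $M\le\kappa\xi_1$, (T) holds with $\delta=1/\kappa$. With $\alpha_l=e^{v_l^*}/\sum_je^{v_j^*}$, (18) gives

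$$\alpha_l/\kappa\le\omega^*_{Bl}\le\kappa\,\alpha_l. \tag{19}$$

As $\sum_B|B|\omega^*_{Bl}=N/n$, it follows that $\omega^*_{Bl}\ge1/(n\kappa^2)$.

Let $\Sigma$ be the matrix $\mathrm{diag}(q)-(a_{jl})$ with its last row and column removed. It is both the Hessian of $\Phi$ at $v^*$ and the covariance matrix of the first $n-1$ counts under $P_{v^*}$. The eigenvalues of $\Sigma/N$ stay in a compact subset of $(0,\infty)$. The third derivatives of $\Phi$, and of the log characteristic function near zero, are $O(N)$.

Rescale by $\sqrt N$ both the last integral in (11) and the Fourier integral for $P_{v^*}(\mathcal L)$. The bounds (13) and (12) provide integrable majorants. Along any sequence of partitions and scores, the two integrals are therefore asymptotic to $(2\pi)^{(n-1)/2}(\det\Sigma)^{-1/2}$ and $(2\pi)^{-(n-1)/2}(\det\Sigma)^{-1/2}$. Hence, uniformly,

$$I=\{1+o(1)\}\frac{\prod_jq_j}{N\det\Sigma}=\{1+o(1)\}\prod_{i=2}^n\frac1{1-\lambda_i},$$

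where $1=\lambda_1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of the stochastic matrix $T=(a_{jl}/q_j)$. For the second equality, sum the principal minors of order $n-1$ of $\mathrm{Id}-T$. All cofactors of the Laplacian matrix $\mathrm{diag}(q)-(a_{jl})$ equal $\det\Sigma$.

The $\lambda_i$ are nonnegative because $(a_{jl})$ is positive semidefinite. Each $T_{jl}$ is an average of the $\omega^*_{Bl}$, so it satisfies the bounds in (19). The lower bound is a Doeblin condition and gives $\lambda_i\le1-1/\kappa$ for $i\ge2$. The upper bound gives $\sum_{i\ge2}\lambda_i=\operatorname{tr}T-1\le\kappa-1$. By convexity,

$$-\sum_{i\ge2}\log(1-\lambda_i)\le\frac{\log\kappa}{1-1/\kappa}\sum_{i\ge2}\lambda_i\le\kappa\log\kappa .$$

Lemmas 2 and 3 now give $\max_\pi R(\pi)\le\kappa^{c+\kappa}+o(1)$.

This is an inequality between two laws on partitions of $\{1,\dots,N\}$, so it passes to their restrictions to $\{1,\dots,m\}$ for fixed $m$. As $N\to\infty$, the first $m$ labels of a uniform element of $\mathcal L$ become i.i.d. uniform. For every partition $\pi$ of $\{1,\dots,m\}$ we obtain

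$$\mathbb E\,\Pi_1(\pi\mid Z_1,\dots,Z_m)\le\kappa^{c+\kappa}\,\Pi_0(\pi) \tag{20}$$

when the $Z_i$ are drawn with replacement from the $n$ values.

Now draw these $n$ values independently from the law of the covariate, and let $n\to\infty$. The probability that an index is drawn twice tends to zero, so (20) holds for i.i.d. covariates. Multiply by $\ell(\pi;y)/m_0(y)$, sum over $\pi$, and integrate over the responses. □

### 6.3. Growth under the alternative

We return to $n$ groups. To separate arbitrary densities, the vector must allow atoms that are used almost exclusively by one group. We assume that, for some $d>0$,

$$Q\big(\xi_j\ge(1-t)|\xi|\big)\ge t^{d}\qquad\text{for all }j\text{ and all small }t>0. \tag{21}$$

Both (T) and (21) hold for gamma scores with $\phi>1$, and for the mixtures in Example 1 with weight in $(0,1)$.

A density $f$ is in the Kullback–Leibler support of a prior if $\{g:\mathrm{KL}(f,g)<\varepsilon\}$ has positive prior probability for every $\varepsilon>0$. For $q$ i.i.d. observations from such an $f$, and every $\varepsilon>0$, the marginal density exceeds $e^{-\varepsilon q}\prod_if(Y_i)$ with probability tending to one. This is Schwartz's lemma; see [7, Chapter 6].

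**Theorem 4.** *Assume (3), (T) and (21). Let the observations be independent, those in group $j$ having a density $f_j$ in the Kullback–Leibler support of the Dirichlet process mixture. Let $q_j/N\to\theta_j>0$ and $\bar f=\sum_j\theta_jf_j$. Then*

$$N^{-1}\log\mathrm{BF}\ \to\ \mathrm{JS}:=\sum_j\theta_j\,\mathrm{KL}(f_j,\bar f)$$

*in probability. Any nonnegative statistics $T_N$ with bounded means under i.i.d. sampling from $\bar f$ satisfy $N^{-1}\log T_N\le\mathrm{JS}+o_P(1)$.*

*Proof.* Put $F=\prod_if_{z_i}(Y_i)$ and $\bar F=\prod_i\bar f(Y_i)$. By the law of large numbers, $N^{-1}\log(F/\bar F)\to\mathrm{JS}$. Under the true law $T_N\bar F/F$ has bounded mean, which proves the last assertion. By Theorem 1, it applies to $\mathrm{BF}$.

For the lower bound we first control $m_0$. The ratio $m_0/\bar F$ is symmetric in the data and has mean at most one under i.i.d. sampling from $\bar f$. Such a sample can be generated from i.i.d. labels with probabilities $\theta$, whose counts equal $q$ with probability $e^{-o(N)}$. Under the true law the ratio therefore has mean at most $e^{o(N)}$, and $\log m_0\le\log\bar F+o_P(N)$.

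It remains to show that $\log m_1\ge\log F-o_P(N)$. Let $\pi$ be a union of partitions $\pi_j$ of the separate groups, with $K$ blocks in all. Restrict (8) to $u\in[N^{d+2},2N^{d+2}]^n$. For large $N$, the event

$$\{\xi_j\ge(1-1/N)|\xi|,\quad\xi_j\ge N^{-d}/2\}$$

has probability at least $N^{-d}/2$. On it, for a block $B$ of group $j$, we have $\omega_j^{|B|}\ge e^{-2}$ and $\langle u,\xi\rangle\ge2N$. So (9) gives $\tau_B(u)\ge\Gamma(|B|)N^{-d}/C$. Together with (7) and (17), this yields

$$\Pi_1(\pi\mid z)\ge N^{-C(K+1)}\prod_j\Pi_0(\pi_j). \tag{22}$$

Fix $\varepsilon>0$ and let $x_j=3\varepsilon q_j/\log q_j$. Under $\Pi_0$, the number of blocks of $\pi_j$ is a sum of independent indicators with total mean $O(\log q_j)$. For large $q_j$, it exceeds $x_j$ with probability at most $\{C(\log q_j)/x_j\}^{x_j}\le e^{-2\varepsilon q_j}$.

By Markov's inequality and Schwartz's lemma, with probability tending to one the partitions with at most $x_j$ blocks contribute at least $\frac12e^{-\varepsilon q_j}\prod_{i:z_i=j}f_j(Y_i)$ to the marginal density of group $j$. Unions of such partitions have $K\le4\varepsilon N/\log N$ for large $N$. Multiplying (22) by $\ell(\pi;Y)$ and summing over them gives $m_1\ge e^{-C\varepsilon N}F$ with probability tending to one, where $C$ does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary, the proof is complete. □
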